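\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{parskip}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TOL}{\mathrm{TOL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Worst-Case Limits of Tolerance Adaptivity for Building Gaussian Process Surrogate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian process surrogate is trained on simulations, both the position and the tolerance $\epsilon$ of each simulation can be optimized. In the model of Semler and Weiser, simulation errors are independent and normal, a simulation costs $\epsilon^{-2s}$, and accuracy is a weighted $L^q$ norm of the posterior standard deviation. For $q\ge2$ the tolerance design problem is convex if $s\ge1$, whereas the case $0<s<1$ of rapidly converging solvers has been left to heuristics. For the latter case we determine how much tolerance adaptivity can save, and how close to the optimum an efficient algorithm can be guaranteed to get. We keep kernel and weights fixed, use one finite set as both candidate and quadrature points, and allow the error to exceed the requested value by a factor of two. The answers depend on a number $\kappa$, essentially the requested error reduction or, for $q=\infty$, the contrast of the weights if that is smaller. For every kernel, $j$ prescribed tolerances suffice to come within a factor $O(\kappa^{2s(1-s)/j})$ of the optimal work. A one-dimensional example shows that this order is sharp for each fixed $j$. A convex program followed by rounding achieves the factor $O(\kappa^{2s(1-s)})$, and we prove that beating this order is NP-hard, already for the squared exponential kernel if the dimension is unrestricted. Thus, unless $\mathrm P=\mathrm{NP}$, the best worst-case guarantee of any efficient design algorithm has the same order as that of the best design with a single tolerance.
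\end{abstract}

\section{Introduction}

Identifying parameters $p$ from measurements of $y(p)$ requires many evaluations of the forward model $y$. If each evaluation means solving a partial differential equation, $y$ is often replaced by a surrogate trained offline, for instance by Gaussian process regression (GPR)~\cite{Rasmussen}. The training data come from a numerical solver, so their accuracy is a design variable. For finite elements and for Monte Carlo sampling, the work needed for a tolerance $\epsilon$ behaves like $\epsilon^{-2s}$, where a small exponent $s$ corresponds to fast convergence.

Semler and Weiser~\cite{SW23}, building on~\cite{Sagnol}, optimize positions and tolerances together. They estimate the error of the identified parameters by a weighted $L^q$ norm of the posterior standard deviation, and report savings by factors of 100 to 1000 over a scheme with a fixed tolerance. They show that the choice of tolerances is a convex problem for $q\ge2$ and $s\ge1$. Both of their numerical examples, however, have $s=1/2$. In that case the admissible set is not convex, and they propose a heuristic without a performance guarantee. The approach has since been extended to gradient data~\cite{SW24} and to posterior sampling~\cite{Villani}, again with heuristic solvers.

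Observations whose price depends on their precision are a classical topic in information-based complexity~\cite{Plaskota}. For GPR, the allocation of a linear budget has been studied in~\cite{LeGratiet}, and an optimization method whose bounds match those for every fixed noise level is given in~\cite{Bogunovic}. Cost estimates for multilevel surrogates~\cite{Sung,Salatovic} rely on the solver error being smooth in $p$, which is a different error model. Hardness results are known for selecting measurements of given accuracy, for example for A-optimal design under cardinality~\cite{NST} or partition constraints~\cite{BansalXu}, for Kalman filtering~\cite{Ye}, and for Gaussian process sensing~\cite{Jakkala}. Minimizing an $\ell_p$ quasi-norm under linear constraints is NP-hard as well~\cite{Ge}. To our knowledge, neither the largest possible benefit of variable tolerances nor the approximability of the design problem with $s<1$ has been determined.

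In this paper we settle both questions up to constant factors, for $0<s<1$ and $2\le q\le\infty$. As in a single design step of~\cite{SW23}, kernel and weights are given, evaluation errors are independent, and one finite set serves as candidate and quadrature points. Let $W^*$ be the least work with which a freely chosen design reaches the error $\TOL$. We compare it with the work of designs that reach $2\,\TOL$. The comparison involves the \emph{range} $\kappa$ defined in~\eqref{eq:range}, which is essentially the prior variation of $y$ divided by the requested accuracy.
\begin{enumerate}
\item For every kernel there is a design with $j$ explicitly given tolerances and work at most $128\,\kappa^{2s(1-s)/j}W^*$ (Thm.~\ref{th:levels}). For fixed $j$ this order is attained by the squared exponential kernel on the real line (Thm.~\ref{th:example}).
\item For every kernel, a design with two tolerances and work $O(\kappa^{2s(1-s)})W^*$ is obtained from a convex program (Thm.~\ref{th:convex}).
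\item For every sufficiently large fixed $\kappa$ it is NP-hard to find a design, with any number of tolerances, of work at most $c\,\kappa^{2s(1-s)}W^*$, where $c>0$ depends only on $s$. This holds for the squared exponential kernel in unrestricted dimension (Thm.~\ref{th:hard}).
\end{enumerate}
The third statement is the main result. For $s=1/2$ the threshold is $\sqrt\kappa$. When the budget is prescribed instead of the error, the threshold takes the following form: if a relative error $\varepsilon$ is attainable, then $O(\varepsilon^{1/(2-s)})$ can be reached efficiently, and reaching a sufficiently small multiple of $\varepsilon^{1/(2-s)}$ is NP-hard (Cor.~\ref{cor:budget}).

Section~\ref{sec:setting} states the design problem and introduces the range. Section~\ref{sec:upper} constructs designs with few tolerances. The two lower bounds are proved in Section~\ref{sec:lower} by means of an analytical and a combinatorial example.

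\section{Surrogate design with tunable accuracy}\label{sec:setting}

We first recall the models of~\cite{SW23} for a scalar output. Throughout, $0<s<1$ and $2\le q\le\infty$.

\subsection{A Gaussian process surrogate model}

\paragraph{Prior.}
Let $\X\subset\R^d$ be a finite set of nodes. The model $y$ is a centered Gaussian process with kernel $k$, and the matrix $K=(k(p,p'))_{p,p'\in\X}$ is positive definite. The upper bounds need no further assumption on $k$. The lower bounds use the squared exponential kernel
\begin{equation}\label{eq:kernel}
k(p,p')=\sigma_f^2\exp\bigl(-\tfrac12\theta^2|p-p'|^2\bigr).
\end{equation}

\paragraph{Designs and inference.}
A design $\cD$ is a finite list of pairs $(p_i,\epsilon_i)\in\X\times(0,\infty)$. It yields the values $y(p_i)$ up to independent $\mathcal N(0,\epsilon_i^2)$ errors. We call $\epsilon_i^{-2}$ the precision of the evaluation. A position may occur repeatedly, which represents a cluster of nearby evaluations. With the precision vector $v\in\R_+^\X$ given by $v_p=\sum_{i:\,p_i=p}\epsilon_i^{-2}$, the posterior covariance and variance are
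\[
\Gamma_v=(K^{-1}+\diag v)^{-1},\qquad \sigma_v(p)^2=(\Gamma_v)_{pp}.
\]
The formula $\sigma_v(p)^2=\sup_f\,(2f_p-f^T\Gamma_v^{-1}f)$ shows that the variance is convex and nonincreasing in $v$. Since conditioning does not increase variances, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\sigma_v(p)\le\sigma_v(p')+\Var\bigl(y(p)-y(p')\bigr)^{1/2},
\end{equation}
where $\Var$ refers to the prior.

\subsection{The design of computer experiments problem}

\paragraph{Accuracy and work model.}
Let $w>0$ be a weight on $\X$. In~\cite{SW23} it describes the transport of surrogate errors into parameter errors. Let $\|\cdot\|_q$ be the $L^q$ norm for a probability measure $\mu$ with support $\X$. Error and work are
\[
E(\cD)=E(v)=\|w\sigma_v\|_q,\qquad W(\cD)=\sum_i\epsilon_i^{-2s}\ \ge\ \sum_{p\in\X}v_p^s .
\]
The inequality holds because $s<1$, with equality if no position is repeated. The least work for an accuracy $\TOL>0$ is therefore
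\begin{equation}\label{eq:problem}
W^*=\min\Bigl\{\sum_{p\in\X} v_p^s \Bigm| v\ge0,\ E(v)\le\TOL\Bigr\}.
\end{equation}
This is the tolerance design problem of~\cite{SW23} for an empty preliminary design, with objective and constraint interchanged. We return to the original form in Cor.~\ref{cor:budget}.

\paragraph{Range of relevant accuracies.}
We set
\[
\tau=\frac{\TOL}{\|w\|_q},\qquad \Delta=\max_{p,p'\in\X}\Var\bigl(y(p)-y(p')\bigr)^{1/2}.
\]
A constant standard deviation $\tau$ would just meet the tolerance. For the kernel~\eqref{eq:kernel} we have $\Delta\le\sqrt2\,\sigma_f$. We say that the problem has \emph{range at most $\kappa$} if
\begin{equation}\label{eq:range}
1+\frac\Delta\tau\le\kappa,\qquad\text{or if}\qquad q=\infty\ \text{ and }\ \frac{\max w}{\min w}\le\kappa .
\end{equation}
In either case, for every $\beta\ge1$,
\begin{equation}\label{eq:sup}
E(v)\le\beta\,\TOL\quad\Longrightarrow\quad\max_{p\in\X}\sigma_v(p)\le\beta\kappa\tau .
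\end{equation}
In the first case this follows from $\min\sigma_v\le\beta\tau$ and~\eqref{eq:triangle}. In the second case it follows from $\sigma_v\le\beta\,\TOL/\min w$.

\paragraph{Running time.}
In statements about polynomial time, $s$, $q$ and $\kappa$ are fixed and rational, or $q=\infty$. The input consists of rational $w$, $\mu$ and $\TOL$, together with either a rational matrix $K$ or rational nodes and hyperparameters for~\eqref{eq:kernel}. The dimension $d$ is part of the input.

\section{Designs with few tolerances}\label{sec:upper}

In this section the problem has range at most $\kappa$. Multiplying $y$, $\TOL$ and all tolerances by a common factor changes neither the range nor any ratio of works. We therefore choose units such that
\begin{equation}\label{eq:units}
\kappa\tau=1,\qquad P:=\kappa^2=\tau^{-2}.
\end{equation}
We will see that only precisions between $1$ and $P$ are needed. On $\R^\X$ we use the norm $\|g\|_E=\TOL^{-2}\|w^2g\|_{q/2}$ and its dual norm $\|z\|_*=\max\{z^Tg\mid\|g\|_E\le1\}$. Both depend only on the absolute values of the entries. The constant vector $1$ has $\|1\|_E=P$, so that
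\begin{equation}\label{eq:dual}
E(v)^2=\TOL^2\,\|\sigma_v^2\|_E,\qquad \sum_pz_p\le P\,\|z\|_* .
\end{equation}

\subsection{Exchange and rounding}

\paragraph{Removing highly accurate evaluations.}
A very accurate evaluation cannot simply be coarsened, since it may be needed for extrapolation to other nodes. It can, however, be exchanged for a controlled amount of precision placed elsewhere. The argument is that of Kiefer and Wolfowitz~\cite{KW}, applied in the presence of a prior. For exact data and the uniform norm, Neumayer and Ullrich~\cite{NU} use D-optimal designs for the related purpose of comparing point values with general linear information.

\begin{lemma}\label{lem:exchange}
Let $v=v'+v''$ with $v',v''\ge0$ and $E(v)\le\TOL$, and let $v''$ have $r$ nonzero entries. For every $\delta>0$ there is $z\ge0$ with
\[
\|z\|_*\le r/\delta\qquad\text{and}\qquad E(v'+z)^2\le(1+\delta)\,\TOL^2 .
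\]
\end{lemma}
\begin{proof}
For $r=0$ take $z=0$. Otherwise put $\rho=r/\delta$, and let $z$ maximize $\log\det(\Gamma_{v'}^{-1}+\diag z)$ over the compact convex set $\{z\ge0\mid\|z\|_*\le\rho\}$. The gradient at $z$ is $g=\sigma_{v'+z}^2\ge0$, so first-order optimality gives $z^Tg=\rho\|g\|_E$.

Let $Z=\diag z$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $Z^{1/2}\Gamma_{v'}Z^{1/2}$. The matrix $\Gamma_{v'}-\Gamma_v=\Gamma_{v'}\diag(v'')\Gamma_v$ has rank $r$. By Weyl's inequality, $\lambda_{r+i}$ is at most the $i$-th largest eigenvalue of $Z^{1/2}\Gamma_vZ^{1/2}$. Hence
\[
\rho\|g\|_E=\tr\bigl(Z(\Gamma_{v'}^{-1}+Z)^{-1}\bigr)=\sum_i\frac{\lambda_i}{1+\lambda_i}\le r+\tr(Z\Gamma_v)=r+z^T\sigma_v^2\le r+\rho .
\]
Dividing by $\rho$ and using~\eqref{eq:dual} proves the claim.
\end{proof}

\paragraph{Rounding to a common tolerance.}
Precision that is spread thinly over many nodes is expensive for $s<1$. We concentrate it by the lower barrier method of Batson, Spielman and Srivastava~\cite{BSS}. Closely related one-sided and dimension-free versions appear in~\cite{ALSW,CDKU,DC}. We include a short proof of the form needed here.

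\begin{lemma}\label{lem:round}
Let $M\in\R^{\X\times\X}$ be symmetric positive definite, $x\in\R_+^\X$, $u>0$, $0<\delta\le1$, and
\[
X\ge\max\Bigl\{u^{-1}\sum_px_p,\ \sum_px_p(M^{-1})_{pp}\Bigr\}.
\]
Then a greedy procedure selects at most $4X/\delta$ evaluations of precision $u$ whose precision vector $\hat x$ satisfies $\diag\hat x\succeq\diag x-\delta M$. It selects none if $X\le\delta$.
\end{lemma}
\begin{proof}
Put $A=\diag x$ and $\Phi(Y)=\tr(AY^{-1})$ for $Y\succ0$. Then $\Phi$ is convex and $A\preceq\Phi(Y)Y$. If $X\le\delta$ or $x=0$, we can thus take $\hat x=0$. Otherwise let $m=\lceil3X/\delta\rceil\le4X/\delta$. Starting from $Y_0=\delta M$, we construct matrices
\[
Y_{t+1}=Y_t-A/m+u\,e_{p_t}e_{p_t}^T
\]
such that $Y_t\succ0$ and $\Phi(Y_t)\le X/\delta$ for all $t$. Here $e_p$ is the unit vector of the node $p$. Both properties hold for $t=0$.

Given $Y_t$, the matrix $\tilde Y=Y_t-A/m$ satisfies $\tilde Y\succeq\frac23Y_t$, and hence $\Phi(\tilde Y)\le3X/(2\delta)$. With $\Psi=\tr\bigl((A\tilde Y^{-1})^2\bigr)$, the tangent inequality at $\tilde Y$ reads $\Phi(Y_t)\ge\Phi(\tilde Y)-\Psi/m$. By the Sherman--Morrison formula, adding $u\,e_pe_p^T$ to $\tilde Y$ lowers $\Phi$ by $\alpha_p/\beta_p$, where
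\[
\alpha_p=(\tilde Y^{-1}A\tilde Y^{-1})_{pp},\qquad\beta_p=u^{-1}+(\tilde Y^{-1})_{pp}.
\]
We have $\sum_px_p\alpha_p=\Psi$ and $\sum_px_p\beta_p\le X+3X/(2\delta)\le m$. A maximizer $p_t$ of $\alpha_p/\beta_p$ therefore lowers $\Phi$ by at least $\Psi/m$, so that $\Phi(Y_{t+1})\le\Phi(Y_t)$. After $m$ steps we obtain $Y_m=\delta M-A+\diag\hat x\succ0$.
\end{proof}

\begin{corollary}\label{cor:round}
Let $0<\delta\le1/4$ and $1\le u\le u'\le P$, and let $x,x',z\ge0$ satisfy $E(x+x'+z)^2\le(1+\delta)\TOL^2$. Then $x$ can be replaced by at most $8\delta^{-1}\sum_px_p$ evaluations of precision $u$, and $z$ by at most $8\delta^{-1}(P/u')\|z\|_*$ evaluations of precision $u'$, such that the error is at most $(1+3\delta)\TOL$.
\end{corollary}
\begin{proof}
Let $M=\Gamma_{x+x'+z}^{-1}$. The diagonal $g$ of $M^{-1}$ satisfies $\|g\|_E\le2$, and $g\le2$ by~\eqref{eq:sup} and~\eqref{eq:units}. Lemma~\ref{lem:round} thus applies to $x$ and $u$ with $X=2\sum_px_p$. By~\eqref{eq:dual}, it applies to $z$ and $u'$ with $X=2(P/u')\|z\|_*$. After both replacements the inverse posterior covariance is at least $(1-2\delta)M$. The claim follows from $(1+\delta)/(1-2\delta)\le1+6\delta\le(1+3\delta)^2$.
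\end{proof}

\subsection{Prescribed tolerances}

We can now bound what free tolerances save over $j$ fixed ones. The case $j=1$ corresponds to optimal position adaptivity, and $j=2$ to one coarse and one fine solver.

\begin{theorem}\label{th:levels}
Let the problem have range at most $\kappa$, let $j\ge1$ be an integer, and let $0<\delta\le1/4$. Then there is a design $\cD$ that uses only the tolerances $\tau\kappa^{1-(i-s)/j}$, $i=1,\dots,j$, and satisfies
\[
E(\cD)\le(1+3\delta)\,\TOL,\qquad W(\cD)\le8\delta^{-2}\kappa^{2s(1-s)/j}\,W^* .
\]
\end{theorem}
\begin{proof}
In the units~\eqref{eq:units} the admissible precisions are $u_i=P^{(i-s)/j}$. Put $G=P^{s(1-s)/j}$. Split a minimizer of~\eqref{eq:problem} as $v=x+x'+v''$, where $x$ contains the entries below $1$, $x'$ those in $[1,P]$, and $v''$ the $r$ entries above $P$. Exchange $v''$ for $z$ by Lemma~\ref{lem:exchange}, and apply Cor.~\ref{cor:round} with $u=u_1$ and $u'=u_j$. The evaluations replacing $x$ and $z$ cost at most
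\[
8\delta^{-1}u_1^s\sum_px_p\le8\delta^{-1}G\sum_px_p^s
\qquad\text{and}\qquad
8\delta^{-2}rP^s(P/u_j)^{1-s}\le8\delta^{-2}G\sum_p(v''_p)^s,
\]
respectively. Finally, replace each entry $x'_p\in[P^{(i-1)/j},P^{i/j}]$ by $\lceil x'_p/u_i\rceil$ evaluations of precision $u_i$ at $p$. This does not increase the error, and costs at most
\[
u_i^s+x'_pu_i^{s-1}=(x_p')^s\bigl((u_i/x'_p)^s+(x'_p/u_i)^{1-s}\bigr)\le2G\,(x'_p)^s .
\]
Adding the three contributions gives the bound on the work.
\end{proof}

For $q=\infty$ and a constant weight we may take $\kappa=1$. A single tolerance is then optimal up to constants, whatever the kernel and the dimension. For general weights, $1+\lfloor\ln\kappa\rfloor$ tolerances are.

\begin{remark}
Some slack in the error is necessary. Let $K=I$, $q=\infty$ and $\TOL=1$, with $w^2=1+N^{-1/s}$ on $N$ nodes and $w^2=2$ on one further node. Then the range is at most $\sqrt2$ and $W^*=2$. Reaching $E\le1$ with a single precision $u$ costs at least $\max\{Nu^s,u^{s-1}\}\ge N^{1-s}$.
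\end{remark}

\subsection{A convex design problem}

The proof of Thm.~\ref{th:levels} starts from a solution of the nonconvex problem~\eqref{eq:problem}. To obtain an algorithm, we consider instead, in the units~\eqref{eq:units},
\begin{equation}\label{eq:convex}
\min_{x,z\ge0}\ J(x,z):=\sum_px_p+P^s\|z\|_*\qquad\text{subject to}\quad E(x+z)^2\le(1+\delta)\,\TOL^2 .
\end{equation}
Here $x$ stands for coarse and $z$ for accurate simulations. The problem is convex, because $\sigma_v^2$ is convex in $v$ and $\|\cdot\|_E$ is a monotone norm.

\begin{theorem}\label{th:convex}
Let the problem have range at most $\kappa$, and let $0<\delta\le1/4$. Greedy rounding turns every feasible point of~\eqref{eq:convex} into a design $\cD$ with the two tolerances $\kappa\tau$ and $\tau$ such that
\[
E(\cD)\le(1+3\delta)\,\TOL,\qquad W(\cD)\le8\delta^{-1}J(x,z).
\]
The optimal value of~\eqref{eq:convex} is at most $\delta^{-1}\kappa^{2s(1-s)}W^*$.
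\end{theorem}
\begin{proof}
The first claim is Cor.~\ref{cor:round} with $x'=0$, $u=1$ and $u'=P$. For the second, put $G=P^{s(1-s)}$ and split a minimizer of~\eqref{eq:problem} as $v=x+v''$, where $v''$ contains the $r$ entries above $P^s$. Entries of $x$ satisfy $v_p\le Gv_p^s$, and nonzero entries of $v''$ satisfy $P^s\le Gv_p^s$. Lemma~\ref{lem:exchange} provides $z$ such that $(x,z)$ is feasible and
\[
J(x,z)\le\sum_px_p+\delta^{-1}rP^s\le\delta^{-1}GW^*.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:poly}
For problems of range at most $\kappa$, a design with $E\le2\,\TOL$ and $W\le C\kappa^{2s(1-s)}W^*$ can be computed in polynomial time, where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Evaluating all nodes with tolerance $\tau$ shows $W^*\le|\X|P^s$. Hence the variables in~\eqref{eq:convex} can be confined to a box of polynomial size, and rounding takes polynomially many steps. By Thm.~\ref{th:convex} for $\delta=1/8$, the problem with $\delta=1/4$ has a point with $J\le8GW^*$ that satisfies the error constraint with a fixed margin. The ellipsoid method~\cite{GLS} thus finds a feasible point with $J\le8GW^*+1/16$. If $J\le1/8$, rounding returns the empty design. Otherwise $J\le16GW^*$, and the work is at most $512\,GW^*$. In both cases $E\le\frac74\TOL$.

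With $V=\diag v$, the formula $\Gamma_v=K-KV^{1/2}(I+V^{1/2}KV^{1/2})^{-1}V^{1/2}K$ shows that $\Gamma_v$ is Lipschitz in $K\succeq0$, with a constant polynomial in $\|K\|$ and $\|V\|$. The margins above therefore allow irrational data to be replaced by approximations with polynomially many digits.
\end{proof}

\section{Worst-case examples}\label{sec:lower}

We now show that both theorems are sharp. The first example is an explicit problem on the real line, and the second encodes a hard labeling problem. In both, the error is bounded from below by means of test vectors. Highly accurate evaluations enter only through their number, and all others through their precision.

\begin{lemma}\label{lem:trace}
Let $A=A_0+A_1$ with $A_0\succ0$ and $A_1\succeq0$. Let $S$ and $F$ be matrices with $m$ columns and $F^TS=I$. If $A_1$ has rank at most $r\le m$, then
\[
\tr(S^TA^{-1}S)\ge\frac{(m-r)^2}{\tr(F^TA_0F)} .
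\]
\end{lemma}
\begin{proof}
The orthogonal projector $\Pi$ onto the null space of $A_1F$ has rank at least $m-r$. By the Cauchy--Schwarz inequality,
\[
(m-r)^2\le\bigl(\tr(\Pi F^TS)\bigr)^2\le\tr(\Pi F^TAF\Pi)\,\tr(S^TA^{-1}S).
\]
The first factor on the right equals $\tr(\Pi F^TA_0F\Pi)\le\tr(F^TA_0F)$.
\end{proof}

\subsection{Analytical example}

We use $j+1$ groups of nodes that need very different accuracies but comparable work.

\begin{theorem}\label{th:example}
Let $j\ge1$ and $\kappa\ge16\sqrt{j+1}$. There is a problem with $d=1$ and the kernel~\eqref{eq:kernel}, satisfying $1+\Delta/\tau\le\kappa$, $\max w/\min w\le\kappa$ and $W^*>0$, for which every design $\cD$ with at most $j$ distinct tolerances and $E(\cD)\le2\,\TOL$ has
\[
W(\cD)\ge\frac{\kappa^{2s(1-s)/j}}{640\,(j+1)^2}\,W^* .
\]
This remains true if $\cD$ may evaluate $y$ anywhere on $\R$.
\end{theorem}
\begin{proof}
Take $\sigma_f=\theta=\TOL=1$, and put $c_0=64(j+1)$, $H=\kappa^2/(4c_0)\ge1$ and $G=H^{s(1-s)/j}$. For $i=0,\dots,j$ let
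\[
P_i=c_0H^{i/j},\qquad N_i=\lceil H^{s(1-i/j)}\rceil,\qquad\text{so that}\quad(c_0H)^s\le N_iP_i^s\le2(c_0H)^s .
\]
Let $\X$ be the union of disjoint sets $\X_i$ of $N_i$ even integers. On $\X_i$ let $w=\sqrt{P_i}$, and let $\mu$ be uniform with total mass $1/(j+1)$. Then $\Delta\le\sqrt2$ and $1\le w\le\kappa/2$, which gives both bounds involving $\kappa$. The empty design has error at least $\sqrt{c_0}$, so $W^*>0$. Evaluating each node of $\X_i$ with precision $P_i$ shows $W^*\le2(j+1)(c_0H)^s$.

The $j+1$ open intervals $(P_iH^{-s/j},P_iH^{(1-s)/j})$ are disjoint, so one of them contains no precision used by $\cD$. Fix its index $i$. Call an evaluation fine if its precision is at least $P_iH^{(1-s)/j}$, and coarse otherwise. A fine evaluation costs at least $GP_i^s$. If there are at least $N_i/2$ of them, then $W(\cD)\ge GN_iP_i^s/2$.

Assume there are fewer, and let $T$ be the total precision of the coarse evaluations. Extend $K$ to all positions used by $\cD$, and let the columns of $S$ be the unit vectors of the nodes in $\X_i$. By Gershgorin's theorem and $2\sum_{l\ge1}e^{-2l^2}<1/2$, the matrix $K_i=S^TKS$ satisfies $K_i\succeq I/2$. For $F=KSK_i^{-1}$ we obtain
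\[
F^TS=I,\qquad F^TK^{-1}F=K_i^{-1}\preceq2I,\qquad FF^T\preceq2KSK_i^{-1}S^TK\preceq2K .
\]
We apply Lemma~\ref{lem:trace} to $A=\Gamma_v^{-1}$, with $A_1$ the contribution of the fine evaluations. Then $\tr(F^TA_0F)\le2N_i+2T$. Since $\|\cdot\|_q\ge\|\cdot\|_2$,
\[
4\ge E(\cD)^2\ge\frac{P_i}{(j+1)N_i}\sum_{p\in\X_i}\sigma_v(p)^2\ge\frac{P_iN_i}{8(j+1)(N_i+T)} .
\]
Thus $N_i+T\ge2P_iN_i/c_0$, and $P_i\ge c_0$ yields $T\ge P_iN_i/c_0$. A coarse evaluation has precision $u\le P_iH^{-s/j}$ and costs $u^s\ge uGP_i^{s-1}$. Hence $W(\cD)\ge GN_iP_i^s/c_0$.

In both cases $W(\cD)\ge GW^*/(128(j+1)^2)$. It remains to note that $(4c_0)^{s(1-s)/j}\le512^{1/4}<5$.
\end{proof}

\subsection{Combinatorial example}

The second example asks for $N$ partial derivatives of $y$ at the origin. Each of them can be obtained directly, by a very accurate evaluation close to the origin. It can also be obtained from a much cheaper evaluation farther away, where it is mixed with other partial derivatives. There are several such points to choose from. If the choices fit together, the unwanted derivatives can be eliminated with only $N$ further evaluations. If no choices fit together, the unwanted derivatives act like independent noise and must be averaged out, which is wasteful for $s<1$.

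\paragraph{Label cover.}
A label cover instance consists of a simple bipartite graph with left vertices $\cA$, right vertices $\cB$ and edges $\cE$, finite label sets $\Lambda$ and $\Lambda'$, and a map $\pi_{ab}:\Lambda\to\Lambda'$ for each edge $ab$. Labels $\lambda(a)\in\Lambda$ and $\ell(b)\in\Lambda'$ satisfy the edge $ab$ if $\pi_{ab}(\lambda(a))=\ell(b)$. We use the following standard consequence of the PCP theorem~\cite{ALMSS} and the parallel repetition theorem~\cite{Raz}; see~\cite{Feige} for the regularity.
\begin{quote}
For every $\eta>0$ there are label sets for which it is NP-hard to distinguish instances with a labeling that satisfies all edges from instances in which every labeling satisfies at most a fraction $\eta$ of the edges. This holds for graphs in which all vertices on the same side have the same degree.
\end{quote}
Encoding labels by coordinate vectors goes back to~\cite{ABSS}, and was used for volume maximization in~\cite{CMI}. Our error estimate needs a graph with equally many vertices on both sides and without cycles of length four. We obtain it by a lift to an affine plane.

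\begin{lemma}\label{lem:lift}
Fix $B,t_0\ge1$. Consider label cover instances in which all vertices have the same degree $D\ge4$, $D$ is a square, $|\cA|=|\cB|=N\ge t_0D$, and two distinct left vertices have at most one common neighbor. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Y)] Some labeling satisfies all edges.
\item[(N)] For all lists $L_a\subset\Lambda$ and $L_b\subset\Lambda'$ of size at most $B$, at most $1/16$ of the edges $ab$ have $\pi_{ab}(L_a)\cap L_b\ne\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
Start from an instance on $(\cA_0,\cB_0,\cE_0)$ as quoted above, with $\eta=1/(32B^2)$. Choose an integer $t_1\ge\max\{t_0,64|\Lambda|\}$, put $t=t_1^2|\cE_0|$ and $n_0=|\cA_0||\cB_0|$, and take a prime $R\in[tn_0,2tn_0]$. In the plane $\mathbb F_R^2$, assign disjoint sets of $t|\cB_0|$ slopes to the vertices $a_0\in\cA_0$, and disjoint sets of $t|\cA_0|$ abscissae to the vertices $b_0\in\cB_0$. A line lies over $a_0$ if its slope belongs to $a_0$. A point lies over $b_0$ if its abscissa belongs to $b_0$. These lines form $\cA$ and these points form $\cB$. A line over $a_0$ is joined to a point over $b_0$ if it contains the point and $a_0b_0\in\cE_0$. The new edge carries the map $\pi_{a_0b_0}$.

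The construction takes polynomial time. Every vertex has degree $D=t|\cE_0|=(t_1|\cE_0|)^2$, and $N=tn_0R\ge RD\ge t_0D$. Two lines share at most one point. Each original edge has $t^2n_0R$ copies. A labeling that satisfies all edges lifts to one with the same property.

Now assume that no labeling satisfies more than a fraction $\eta$ of $\cE_0$. The incidence matrix of all $R^2$ nonvertical lines and all $R^2$ points has row Gram matrix $RI+\mathbf 1\mathbf 1^T-\Theta$, where $\Theta$ is the $0$--$1$ matrix indicating equal slopes. Its singular values are therefore $R$, attained at the constant vectors, and otherwise at most $\sqrt R$. This gives the known bound (cf.~\cite{Vinh}) that $m$ lines and $m'$ points have at most $mm'/R+\sqrt{Rmm'}$ incidences.

Given lists, let $\alpha_{a_0}(\lambda)$ be the fraction of lines over $a_0$ whose list contains $\lambda$, and define $\beta_{b_0}(\ell)$ likewise for points. There are $t|\cB_0|R$ lines over $a_0$ and $t|\cA_0|R$ points over $b_0$. We apply the incidence bound once for each $\lambda$. The fraction of copies of $a_0b_0$ with $\pi_{ab}(L_a)\cap L_b\ne\emptyset$ is then at most
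\[
\sum_{\lambda\in\Lambda}\alpha_{a_0}(\lambda)\,\beta_{b_0}(\pi_{a_0b_0}(\lambda))+|\Lambda|\sqrt{\frac{R}{t^2n_0}} .
\]
The last term is at most $|\Lambda|\sqrt{2/t}\le1/32$. Since $\alpha_{a_0}$ and $\beta_{b_0}$ sum to at most $B$, we can label the original vertices independently at random with probabilities at least $\alpha_{a_0}/B$ and $\beta_{b_0}/B$. The expected fraction of satisfied edges is at most $\eta$, so the average of the first term over $\cE_0$ is at most $B^2\eta=1/32$. This proves (N).
\end{proof}

\paragraph{Construction of the design problem.}
Fix $0<\varepsilon\le\zeta\le1$ such that $\varepsilon$ and $\gamma:=\zeta^{1-s}$ are rational, and put
\[
Q=\zeta^{-2s},\qquad B=(16Q)^{1/s},\qquad t_0=\varepsilon^{-2}.
\]
Take an instance from Lemma~\ref{lem:lift}. Let $\R^d$ have the coordinate vectors $e_a$ for $a\in\cA$ and $e_{b,\ell}$ for $b\in\cB$, $\ell\in\Lambda'$. The set $\X$ consists of the origin, the \emph{targets} $\gamma e_a$, the vectors $e_{b,\ell}$, and the points
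\[
p_{a,\lambda}=e_a+D^{-1/2}\sum_{b\sim a}e_{b,\pi_{ab}(\lambda)},\qquad a\in\cA,\ \lambda\in\Lambda .
\]
Labels of $a$ that give the same point are interchangeable, and we keep only one of them. We use the kernel~\eqref{eq:kernel} with
\[
\theta=\frac{\varepsilon}{6\sqrt D},\qquad\sigma_f=\frac1\theta .
\]
The weight is $w=1$ on the targets and $w=\varepsilon$ on the other nodes. The measure $\mu$ spreads mass $1/2$ uniformly over each of these two groups.

All nodes have nonnegative coordinates and $|p|^2\le2$, so $|p-p'|\le2$. Moreover,
\begin{equation}\label{eq:variogram}
\Var\bigl(y(p)-y(p')\bigr)=2\theta^{-2}\bigl(1-e^{-\theta^2|p-p'|^2/2}\bigr)\le|p-p'|^2 .
\end{equation}
For $p=p_{a,\lambda}$ and $p'=0$ this variance is at least $2-\theta^2\ge1$. Thus $1\le\Delta\le2$, and $2^{-1/2}\le\|w\|_q\le1$ gives
\begin{equation}\label{eq:scale}
2^{-1/2}\le\Delta\|w\|_q\le2 .
\end{equation}

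\paragraph{Consistent labels.}
A labeling that satisfies all edges provides cheap difference formulas for all targets.

\begin{lemma}\label{lem:yes}
In case (Y) there is a design with $E\le2\varepsilon$ and $W\le W_{\rm Y}:=3N(\gamma/\varepsilon)^{2s}$.
\end{lemma}
\begin{proof}
Evaluate the $2N$ nodes $p_{a,\lambda(a)}$ and $e_{b,\ell(b)}$ with tolerance $\varepsilon/\gamma\le1$, and the origin with tolerance $\varepsilon/\sqrt D$. The last evaluation costs $(D/\varepsilon^2)^s\le N$, which gives the bound on $W$. For each $a$, the formula
\[
\mathcal L_af=\gamma f(p_{a,\lambda(a)})-\gamma D^{-1/2}\sum_{b\sim a}f(e_{b,\ell(b)})+\bigl(1-\gamma+\gamma\sqrt D\bigr)f(0)
\]
reproduces $f(\gamma e_a)$ for all affine $f$, because all edges at $a$ are satisfied. The coefficient of $f(0)$ lies in $[1,\sqrt D]$. When $\mathcal L_a$ is applied to the data, the evaluation errors therefore contribute a variance of at most $3\varepsilon^2$.

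Write $f(\gamma e_a)-\mathcal L_af=\sum_pc_pf(p)$. Then $\sum_pc_p=0$, $\sum_pc_p\,p=0$ and $\sum_p|c_p|\le4\sqrt D$. On $\X\times\X$, Taylor's theorem gives
\[
\bigl|k(p,p')-\theta^{-2}+\tfrac12|p-p'|^2\bigr|\le2\theta^2 .
\]
The constant and the quadratic term drop out of $\sum_{p,p'}c_pc_{p'}k(p,p')$. Hence
\[
\Var\bigl(y(\gamma e_a)-\mathcal L_ay\bigr)\le32D\theta^2\le\varepsilon^2 .
\]
The posterior mean is at least as accurate as this formula, so $\sigma_v(\gamma e_a)\le2\varepsilon$. At all other nodes, \eqref{eq:triangle} and~\eqref{eq:variogram} give $\sigma_v(p)\le D^{-1/2}+\sqrt2\le2$. Thus $w\sigma_v\le2\varepsilon$ everywhere.
\end{proof}

\paragraph{Inconsistent labels.}
In case (N) we have to account for arbitrary designs, including those that spread small precisions over all nodes.

\begin{lemma}\label{lem:no}
In case (N), every design with $W\le W_{\rm N}:=N\zeta^{-2s}$ has $E\ge c_s\zeta$, where $c_s=\frac14(113+16^{1/s})^{-1/2}$.
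\end{lemma}
\begin{proof}
The precision vector satisfies $\sum_pv_p^s\le QN$.

\emph{Step 1: reduction to a linear model.} With $\phi(p)=e^{-\theta^2|p|^2/2}\le1$ we have $k(p,p')=\theta^{-2}\phi(p)\phi(p')\exp(\theta^2p^Tp')$. Every term of the exponential series is a positive semidefinite kernel. We may therefore write $y(p)=\phi(p)\,\xi^Tp+\tilde y(p)$, with $\xi\sim\mathcal N(0,I)$ and an independent Gaussian process $\tilde y$. Revealing $\tilde y$ can only lower the posterior variance. The posterior covariance of $\xi$ is then $(I+\sum_pv_p\phi(p)^2pp^T)^{-1}$. Since $\phi(\gamma e_a)^2\ge1/2$, it follows that
\begin{equation}\label{eq:linear}
\sigma_v(\gamma e_a)^2\ge\tfrac12\gamma^2\,e_a^TA^{-1}e_a,\qquad A:=I+\sum_{p\in\X}v_p\,pp^T .
\end{equation}
At most $QN/B^s=N/16$ nodes have $v_p>B$. Let $A_1$ be their contribution to $A$, and let $A_0=A-A_1$. Put $x(p)=0$ on these nodes and $x(p)=v_p$ elsewhere. Then
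\[
\sum_px(p)\le B^{1-s}QN=BN/16 .
\]

\emph{Step 2: lists.} Define the load of a right label by
\[
h(b,\ell)=x(e_{b,\ell})+\frac1D\sum_{a\sim b}\ \sum_{\lambda:\,\pi_{ab}(\lambda)=\ell}x(p_{a,\lambda}).
\]
Each $p_{a,\lambda}$ occurs in exactly $D$ loads, so $\sum_{b,\ell}h(b,\ell)\le BN/16$. Call $a\in\cA$ light if $\sum_\lambda x(p_{a,\lambda})^s\le16Q$, and call $b\in\cB$ light if $\sum_\ell h(b,\ell)\le B$. On each side, at most $N/16$ vertices are not light. Give these vertices empty lists, and give the light ones the lists
\[
L_a=\{\lambda\mid x(p_{a,\lambda})\ge1\},\qquad L_b=\{\ell\mid h(b,\ell)\ge1\}.
\]
Then $|L_a|\le16Q\le B$ and $|L_b|\le B$. Call an edge $ab$ good if both ends are light and $\pi_{ab}(L_a)\cap L_b=\emptyset$. On a good edge,
\begin{equation}\label{eq:good}
h(b,\ell)<1\qquad\text{for all }\ell\in\pi_{ab}(L_a).
\end{equation}
By regularity and (N), at most $3/16$ of the edges are not good. Let $\cB_a$ be the set of vertices joined to $a$ by good edges, and let $\cA'=\{a\mid|\cB_a|\ge D/2\}$. Then $|\cA'|\ge5N/8$, and all vertices of $\cA'$ are light.

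\emph{Step 3: test vectors.} For $a\in\cA'$ put
\[
f_a=e_a-\frac{\sqrt D}{|\cB_a|}\sum_{b\in\cB_a}\ \sum_{\ell\in\pi_{ab}(L_a)}e_{b,\ell}.
\]
We estimate the terms of $f_a^TA_0f_a=|f_a|^2+\sum_px(p)(f_a^Tp)^2$ in four groups.
\begin{enumerate}
\item The prior contributes $|f_a|^2\le1+D|L_a|/|\cB_a|\le33Q$.
\item Among the origin and the targets, only $\gamma e_a$ contributes. Its share is at most $\gamma^2B=16^{1/s}Q$.
\item For the points belonging to $a$,
\[
f_a^Tp_{a,\lambda}=1-\frac{|\{b\in\cB_a\mid\pi_{ab}(\lambda)\in\pi_{ab}(L_a)\}|}{|\cB_a|}\in[0,1].
\]
This vanishes for $\lambda\in L_a$. All other labels have $x(p_{a,\lambda})<1$. Together they contribute at most $\sum_\lambda x(p_{a,\lambda})^s\le16Q$.
\item Call $(b,\ell)$ active if $b\in\cB_a$ and $\ell\in\pi_{ab}(L_a)$. The square $(f_a^Te_{b,\ell})^2$ is at most $4/D$ for active pairs, and zero otherwise. A vertex $a'\ne a$ has at most one neighbor $b$ in common with $a$. Hence $(f_a^Tp_{a',\lambda})^2$ is at most $4/D^2$ if this neighbor exists and $(b,\pi_{a'b}(\lambda))$ is active, and zero otherwise. By~\eqref{eq:good}, all these nodes together contribute at most
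\[
\frac4D\sum_{(b,\ell)\text{ active}}h(b,\ell)\le4|L_a|\le64Q .
\]
\end{enumerate}
Consequently $f_a^TA_0f_a\le C_0Q$ with $C_0=113+16^{1/s}$.

\emph{Step 4: the error.} Let $S$ and $F$ have the columns $e_a$ and $f_a$ for $a\in\cA'$, so that $F^TS=I$. The rank of $A_1$ is at most $N/16$, and $|\cA'|-N/16\ge N/2$. Lemma~\ref{lem:trace} gives $\sum_ae_a^TA^{-1}e_a\ge N/(4C_0Q)$. With~\eqref{eq:linear} and $\gamma^2/Q=\zeta^2$ we conclude
\[
E(v)^2\ge\|w\sigma_v\|_2^2\ge\frac1{2N}\sum_{a\in\cA}\sigma_v(\gamma e_a)^2\ge\frac{\gamma^2}{16C_0Q}=c_s^2\zeta^2 .\qedhere
\]
\end{proof}

\paragraph{The approximation threshold.}
The two work bounds have the ratio
\begin{equation}\label{eq:ratio}
\frac{W_{\rm N}}{W_{\rm Y}}=\frac13\Bigl(\frac\varepsilon\zeta\Bigr)^{2s}\zeta^{-2s(1-s)} .
\end{equation}
Choosing $\zeta$ proportional to $\varepsilon$ shows that Cor.~\ref{cor:poly} is optimal.

\begin{theorem}\label{th:hard}
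Assume $\mathrm P\ne\mathrm{NP}$. For every $0<s<1$ there are $c>0$ and $\kappa_0$ such that the following holds for all $2\le q\le\infty$ and all fixed $\kappa\ge\kappa_0$. No polynomial-time algorithm computes a design with
\[
E(\cD)\le2\,\TOL\qquad\text{and}\qquad W(\cD)\le c\,\kappa^{2s(1-s)}\,W^*
\]
for all problems, in all dimensions $d$, that have the kernel~\eqref{eq:kernel} and satisfy $1+\Delta/\tau\le\kappa$ and $\max w/\min w\le\kappa$.
\end{theorem}
\begin{proof}
Let $\kappa_0=12/c_s$, $\varepsilon=2/\kappa$ and $\TOL=2\varepsilon$. Choose $\zeta\in[5\varepsilon/c_s,6\varepsilon/c_s]\subset[\varepsilon,1]$ such that $\zeta^{1-s}$ is rational. By~\eqref{eq:scale}, the constructed problem has $1+\Delta/\tau\le1+1/\varepsilon\le\kappa$, and $\max w/\min w=1/\varepsilon\le\kappa$. By~\eqref{eq:ratio},
\[
\frac{W_{\rm N}}{W_{\rm Y}}\ge2c\,\kappa^{2s(1-s)}\qquad\text{with}\quad c:=\frac16\Bigl(\frac{c_s}6\Bigr)^{2s}\Bigl(\frac{c_s}{12}\Bigr)^{2s(1-s)} .
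\]
Suppose an algorithm as in the claim exists. In case (Y), Lemma~\ref{lem:yes} gives $W^*\le W_{\rm Y}$, so the computed design has work at most $W_{\rm N}/2$. In case (N), the computed design has $E\le4\varepsilon<c_s\zeta$, so its work exceeds $W_{\rm N}$ by Lemma~\ref{lem:no}. The algorithm would thus distinguish the two cases of Lemma~\ref{lem:lift}.
\end{proof}

\paragraph{Prescribed budget.}
In~\cite{SW23} the error is minimized under a constraint $W\le W_{\max}$. For this formulation we assume $\Delta>0$ and consider the relative error $E_{\rm rel}=E/(\Delta\|w\|_q)$.

\begin{corollary}\label{cor:budget}
There are $C_1,c_1,\varepsilon_1>0$, depending only on $s$, such that the following holds for every fixed rational $0<\bar\varepsilon\le\varepsilon_1$. Consider problems with a budget $W_{\max}$ that is sufficient for $E_{\rm rel}\le\bar\varepsilon$. Then a design with $W\le W_{\max}$ and
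\[
E_{\rm rel}\le C_1\,\bar\varepsilon^{\,1/(2-s)}
\]
can be computed in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this is impossible with $c_1$ in place of $C_1$, even for the kernel~\eqref{eq:kernel} in unrestricted dimension.
\end{corollary}
\begin{proof}
Let $\bar\varepsilon\le1$ and $\omega=\bar\varepsilon^{\,1/(2-s)}$. With $C\ge1$ from Cor.~\ref{cor:poly}, put $\beta=\lceil(3C)^{1/(2s)}\rceil$ and choose a rational $\TOL$ between $\beta\omega\Delta\|w\|_q$ and twice this value. The range is then at most $\kappa=\lceil2/\omega\rceil\le3/\omega$. Since $\Gamma_{tv}\preceq\Gamma_v/t$ for $0<t\le1$, the assumed design still reaches $\TOL$ when its precisions are multiplied by $t=(\bar\varepsilon/(\beta\omega))^2$. Hence $W^*\le\beta^{-2s}\omega^{2s(1-s)}W_{\max}$. Cor.~\ref{cor:poly} yields a design with $W\le3C\beta^{-2s}W_{\max}\le W_{\max}$ and $E_{\rm rel}\le4\beta\omega$.

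For the lower bound, use the construction with $\varepsilon=\bar\varepsilon/3$. Let $\zeta_0=(6^{-1/(2s)}\varepsilon)^{1/(2-s)}$, and choose $\zeta\in[\zeta_0/2,\zeta_0]$ with $\zeta^{1-s}$ rational. For small $\varepsilon_1$ we have $\varepsilon\le\zeta\le1$, and~\eqref{eq:ratio} gives $W_{\rm N}\ge2W_{\rm Y}$. Take a rational budget in $[W_{\rm Y},\frac32W_{\rm Y}]$. By~\eqref{eq:scale}, in case (Y) this budget suffices for $E_{\rm rel}\le2\sqrt2\,\varepsilon\le\bar\varepsilon$. In case (N), every design with $W\le W_{\rm N}$ has $E_{\rm rel}\ge c_s\zeta/2\ge2c_1\omega$ for a suitable $c_1>0$. Running an algorithm with the constant $c_1$ for its polynomial time bound, and evaluating work and error of its output approximately, would therefore distinguish the two cases.
\end{proof}

\section{Conclusion}

For $s<1$ and a constant slack in the error, the largest saving of free tolerances over the best single tolerance has the order $\kappa^{2s(1-s)}$. The same order is the threshold for approximating the optimal design in polynomial time, unless $\mathrm P=\mathrm{NP}$. A design with two tolerances that halves the exponent always exists, but in general it cannot be found efficiently. The tractability that convexity provides for $s\ge1$ in~\cite{SW23} thus fails for every $s<1$, even if only a constant-factor approximation is wanted. For $s=1/2$, a budget that suffices for the relative error $\varepsilon$ can efficiently be turned into an error of order $\varepsilon^{2/3}$, and no better order can be guaranteed.

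These are worst-case statements with constants that we have not optimized. They do not conflict with the savings observed in~\cite{SW23}, which were measured against particular fixed tolerances and point selection rules. They also depend on the model of independent evaluation errors, and do not cover multilevel methods that exploit correlated errors. Finally, the hard instances have a dimension that grows with their size. We have not determined the approximation threshold for the squared exponential kernel in a fixed dimension.

\end{document}
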